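# The Sample Complexity and Price of Equalizing True Error Rates in Data-Driven Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elzayn and Fish showed that a monopolist who buys training data can be made to offer two groups nearly equal error guarantees at a modest price: the majority loses a bounded factor, and the minority never loses. Their constraint applies to PAC upper bounds. We determine how far these conclusions extend to *true* excess errors, in binary classification with observed groups and randomized predictors. Suppose two groups' errors must, with probability 0.99, be at most $\varepsilon$ and within a factor $1+\chi$ of each other. For every class of VC dimension $d\ge2$, the realizable sample complexity is $\Theta((d+\sqrt d/\chi)/\varepsilon)$. We also find the tight dependence on the confidence and the number of groups. With known feature distributions, exact equality in the realizable case takes $\Theta(s/\varepsilon)$ samples, where $s$ is the star number. In agnostic learning with optimal risk at most $1/4$, the complexity for large $d$ and small $\varepsilon$ is $d/(\chi\varepsilon)^2$, up to constants for parities and up to a factor $\log d$ for every class. Consequently, in large markets with linear demand and unknown feature distributions, the price of fairness is unbounded as $\chi\to0$, and a strict rule harms both groups.

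## KEYWORDS

learning theory, algorithmic fairness, data markets, sample complexity, price of fairness

## 1 INTRODUCTION

A firm that pays for its training data has a reason to serve small groups worse than large ones. Elzayn and Fish [6] quantify this incentive and study a remedy, *relative error equality*, which requires the groups' error rates to be within a factor $1+\chi$. Their findings are encouraging. If error decays as $M^{-1/q}$ in the sample size $M$, and data for the two groups is equally expensive, then the majority's error grows by a factor of at most $2^{1/(q+1)}$, however small $\chi$ is. The minority's error never grows.

The error rates in these results are worst-case guarantees, and equal guarantees do not imply equal service. Consider a speech recognizer with a 2% guarantee for each of two dialects. Its true error rates may be 0.1% and 1.9%. A regulator concerned with the ratio would presumably object.

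In this paper, we ask how far the results of [6] can be strengthened to cover true errors. The difficulty is that a learner must now control its error from both sides, to within $\chi\varepsilon$, and part of that error comes from inputs it has never seen. We allow any learning algorithm, including algorithms that pool the groups' data and output randomized predictors outside the hypothesis class.

Section 4 settles the realizable case for every class of VC dimension $d\ge2$. With $k$ groups, failure probability $\delta$, and $L=\ln(k/\delta)$, the number of samples needed per group is

$$\Theta\left(\frac d\varepsilon+\frac{\sqrt{dL}+L}{\chi\varepsilon}\right).$$

For two groups and constant confidence, true equality therefore costs only a constant factor down to $\chi\approx1/\sqrt d$, and no further. Exact equality is impossible. If the feature distributions are known, it becomes possible precisely when the class has finite star number.

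Section 5 shows that the saving of $\sqrt d$ depends on clean labels. For each $q\in[1,2]$, under the standard noise condition that gives learning rate $q$, parities require $\Omega(d/(\chi\varepsilon)^q)$ samples, and this is tight for small $\varepsilon$. The firm must pay for error $\chi\varepsilon$ in order to deliver error $\varepsilon$. In the agnostic case, every class of large VC dimension behaves this way, up to a factor $\log d$.

Section 6 returns to the monopolist. In a large market with equal data prices, the majority's price of fairness is of order $(1+1/(\chi\sqrt d))^{1/2}$ in the realizable case and $\chi^{-q/(q+1)}$ for noisy parities. We also find, up to constants, the value of $\chi$ below which the minority would prefer no regulation. Section 7 discusses limitations.

## 2 RELATED WORK

Our market model and fairness ratio come from Elzayn and Fish [6], whose Corollaries 6.5 and 6.6 are the results we try to extend. Chaintreau et al. [2] study balance requirements in a market for training data. They show that intervention can prevent a small market from forming, while its relative cost can vanish in a large one. Both papers treat error as a deterministic function of sample size, so the cost identified here does not arise in them. Chen et al. [3] identify sample size as a source of disparity. That fairness interventions can harm every group is known in other settings [11, 18].

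The closest algorithmic work is that of Woodworth et al. [17], who learn a classifier and then apply the randomized post-processing of Hardt et al. [10] using a second sample. Our upper bounds use their two-step design. Their guarantee is additive. Adapting it to our realizable problem by a multiplicative Chernoff bound gives $O((d+\chi^{-2})/\varepsilon)$ samples. Another option is to train to error $\chi\varepsilon$ and add a fixed amount of noise, which takes $O(d/(\chi\varepsilon))$ samples. Our bound improves on the better of these by a factor of order $\sqrt d$ when $\chi\le1/d$, and we prove that it is optimal.

Than [16] studies ratios of true group risks, with a floor in the denominator, and argues that strict relative fairness can require exponentially many samples. That analysis ranges over all realizable distributions, with no bound on VC dimension. We know of no earlier matching bounds in $d$, $\varepsilon$ and $\chi$.

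Our proofs borrow several ideas. The realizable lower bound modifies the construction of Ehrenfeucht et al. [4] so that the masses of unseen points, as well as their labels, are uncertain. It is related in spirit to the impossibility of estimating the missing mass in relative error [14]. The star number is due to Hanneke and Yang [9], and declining to commit on the region of disagreement is the strategy of selective classification [5]. Our agnostic bound for general classes uses moment matching [1, 13]. Its $d/\log d$ rate is the one known for estimating $L_1$ distance [12]; our contribution there is the reduction from error equality.

## 3 GUARANTEES AND TRUE ERRORS

### 3.1 Data and Learning

Let $H$ be a class of binary classifiers on $X$, with finite VC dimension $d\ge2$ and the usual measurability properties. A *predictor* is a function $f:X\to[0,1]$, which outputs label 1 on $x$ with probability $f(x)$. Its risk and excess error under a distribution are

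$$R(f)=\mathbb E|f(x)-y|,\qquad e(f)=R(f)-\inf_{h\in H}R(h).$$

As in [6], "error" means excess error. A distribution is *realizable* if some $h\in H$ has risk zero, in which case $e(f)=R(f)$.

There are $k\ge2$ groups, with unknown distributions $P_1,\dots,P_k$ from a family $\mathcal P$. A learner receives an independent i.i.d. sample from each group, of a size fixed in advance. It may randomize, and it outputs predictors $f_1,\dots,f_k$. We write $e_g$ for the error of $f_g$ under $P_g$.

**Definition 3.1 (True Relative Error Equality).** *A learner is $(\varepsilon,\chi,\delta)$-equalizing if, for all $P_1,\dots,P_k\in\mathcal P$, with probability at least $1-\delta$,*

$$e_g\le\varepsilon\quad\text{and}\quad e_g\le(1+\chi)e_{g'}\qquad\text{for all }g,g'.$$

*We call this event* success. *We write $N(\varepsilon,\chi)$ for the least number of samples per group with which such a learner exists.*

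Throughout, $0<\varepsilon,\delta\le1/100$ and $0\le\chi\le1$. Except in Section 4.1, we take $k=2$ and $\delta=1/100$. The symbols $K$ and $K'$, and the constants in asymptotic notation, are positive absolute constants.

Success implies

$$|e_g-e_{g'}|\le\chi\varepsilon. \tag{1}$$

Our lower bounds all fix $P_1$. Then $e_1$ is a known function of the learner's output, and group 1's sample can be regarded as internal randomness. The bounds thus hold however large that sample is. In particular, for two groups, they apply to *each* group's sample size separately.

Our upper bounds rest on two observations. First, if $f$ flips the output of a predictor $h$ with probability $\lambda$, then

$$R(f)=R(h)+\lambda(1-2R(h)). \tag{2}$$

Second, since $(3+\chi)/(3-\chi)\le1+\chi$, the learner succeeds whenever

$$|e_g-\varepsilon/2|\le\chi\varepsilon/6\qquad\text{for all }g. \tag{3}$$

### 3.2 The Market

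Following [6], a monopolist serves two groups, $A$ and $B$. Group $g$ has size $\mu_g$ and linear demand $\alpha_g-\beta_g\varepsilon_g$ in its error guarantee $\varepsilon_g$. Each of its data points costs $c_g>0$. Put $w_g=\mu_g\beta_g>0$. If the firm buys $M_g$ points from group $g$, its profit is a constant minus the *loss*

$$\sum_g\,(w_g\varepsilon_g+c_gM_g).$$

Without regulation, a guarantee of $\varepsilon$ is bought with $Kd/\varepsilon^q$ samples, where $q=1$ in the realizable case and $q=2$ in the agnostic case. The monopolist then chooses [6, Lemma 4.3]

$$\varepsilon_g^M=\left(\frac{qKc_gd}{w_g}\right)^{\frac1{q+1}}. \tag{4}$$

## 4 REALIZABLE LEARNING

In this section, $\mathcal P$ is the family of all realizable distributions.

### 4.1 Unknown Feature Distributions

**Theorem 4.1 (Realizable Sample Complexity).** *Let $\chi>0$ and $L=\ln(k/\delta)$. For every class of VC dimension $d\ge2$,*

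$$N(\varepsilon,\chi)=\Theta\left(\frac d\varepsilon+\frac{\sqrt{dL}+L}{\chi\varepsilon}\right).$$

The square root has a simple source. After $M$ samples, about $d$ points of mass about $1/M$ may remain unseen. They contribute about $d/M$ to the error. What matters for equality is the uncertainty in this contribution, which is about $\sqrt d/M$.

*Proof of the upper bound.* Split each group's data into two samples of size $M$. On the first, run Hanneke's optimal learner [7]. With probability at least $1-\delta/(2k)$, it returns a classifier with risk $\eta\le K(d+L)/M$. Let $\hat\eta$ be its empirical risk on the second sample. By Bernstein's inequality, except with a further probability $\delta/(2k)$,

$$|\hat\eta-\eta|=O\left(\sqrt{\frac{\eta L}M}+\frac LM\right)=O\left(\frac{\sqrt{dL}+L}M\right).$$

Take $M$ to be a large enough constant multiple of the claimed bound. Then $\eta\le\varepsilon/4$ and $|\hat\eta-\eta|\le\chi\varepsilon/6$, so $\hat\eta<\varepsilon/2$. Flip the classifier's output with probability

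$$\lambda=\frac{\varepsilon/2-\hat\eta}{1-2\hat\eta}\in[0,1/2].$$

By (2), the resulting risk is $\varepsilon/2+(1-2\lambda)(\eta-\hat\eta)$. A union bound over the groups gives (3). □

For the lower bound, random labels alone do not suffice, because the learner can cancel their effect by tossing a coin on unseen points. We therefore also randomize which points are present.

Fix a shattered set $\{x_0,\dots,x_{d-1}\}$, an integer $1\le m\le d-1$, and $0<p\le1/(2m)$. Create one *heavy cell* of mass $1-mp$, holding the example $(x_0,0)$, and $m$ *light cells* of mass $p$ each. Draw independent fair bits $y_i,z_i$ for $1\le i\le m$. Light cell $i$ holds $(x_i,y_i)$ if $z_i=1$, and holds $(x_0,0)$ otherwise. To generate an example, draw a cell and report what it holds.

This distribution is always realizable, and

$$R(f)=f(x_0)+p\sum_{i=1}^m z_i\big(|f(x_i)-y_i|-f(x_0)\big). \tag{5}$$

Let $U$ be the number of light cells missed by $M$ draws.

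**Lemma 4.2 (Hidden Cells).** *Suppose an $(\varepsilon,\chi,\delta)$-equalizing learner uses $M$ samples from each of groups $2,\dots,k$. If $r,n$ are positive integers with $rp\sqrt n>16\chi\varepsilon$, then*

$$\tfrac12\left(\tfrac3{32}\right)^r\Pr[U\ge2rn-1]\le2.03\exp(-L).$$

*Proof.* Fix $P_1$, and give groups $2,\dots,k$ independent copies of the random distribution above. Say that group $g\ge2$ *fails* if $e_g>\varepsilon$ or $|e_g-e_1|>\chi\varepsilon$.

Condition on group 1's sample, the learner's coins, the sequences of cells drawn, and the bits of all drawn cells. This determines every output and $e_1$. The bits of missed cells remain independent and fair, so the groups' failures are conditionally independent.

Consider a group $g$ with at least $2rn-1$ missed cells and output $f$. We claim that it fails with conditional probability at least $\frac12(3/32)^r$. If $f(x_0)>1/4$, its error exceeds $1/8$ and it fails surely. So assume $f(x_0)\le1/4$.

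Let $J$ be the set of missed cells with $|f(x_i)-y_i|\ge1/2$. Each missed cell belongs to $J$ independently with probability at least $1/2$, so $|J|\ge rn$ with probability at least $1/2$. Condition on labels for which this occurs, and on $z_i$ for all $i\notin J$. By (5),

$$e_g=t+\sum_{i\in J}a_i\sigma_i,$$

where $t$ is fixed, each $a_i\ge p/8$, and the $\sigma_i=2z_i-1$ are independent uniform signs.

Partition $J$ into $r$ blocks of size at least $n$. The sum $Z$ over one block has variance $V\ge np^2/64$ and fourth moment at most $3V^2$. The Paley–Zygmund inequality gives $\Pr[Z^2\ge V/4]\ge3/16$. By symmetry, $\Pr[Z\ge p\sqrt n/16]\ge3/32$.

The blocks are independent, so $e_g-t>\chi\varepsilon$ with probability at least $(3/32)^r$. The same bound holds for $e_g-t<-\chi\varepsilon$. The first event implies failure if $t\ge e_1$, and the second does if $t<e_1$. This proves the claim.

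Let $\phi$ be the left side of the inequality in the lemma. The numbers of missed cells are independent across groups, so

$$1-\delta\le(1-\phi)^{k-1}\le\frac1{1+(k-1)\phi}.$$

Hence $\phi\le\delta/((1-\delta)(k-1))\le2.03\,\delta/k$. □

*Proof of the lower bound in Theorem 4.1.* We treat the three terms in turn. Note that $L\ge\ln200>5.29$.

*The term $d/\varepsilon$.* Rounding a predictor at $1/2$ at most doubles its risk. Fixing the other groups' distributions therefore gives a PAC learner for group 2 with error $2\varepsilon$. The bound of [4], whose proof averages over targets and so covers randomized learners, gives $M\ge(d-1)/(64\varepsilon)$. In particular, $M\ge d-1$.

*The term $L/(\chi\varepsilon)$.* Apply Lemma 4.2 with $m=r=n=1$ and $p=17\chi\varepsilon$. It gives

$$\exp(-2pM)\le(1-p)^M\le44\exp(-L)\le\exp(-L/4).$$

Thus $M\ge L/(136\chi\varepsilon)$.

*The term $\sqrt{dL}/(\chi\varepsilon)$.* Let $m=d-1$. We may assume $m\ge L$, since otherwise this term is within a constant of the previous one or smaller. Set

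$$p=\frac1{20M},\qquad r=\lfloor L/4\rfloor,\qquad n=\lfloor m/(4r)\rfloor.$$

The expected number of light cells drawn is at most $m/20$. By Markov's inequality, $\Pr[U\ge m/2]\ge0.9$, and $m/2\ge2rn-1$. Moreover,

$$0.45\,(3/32)^r>2.03\exp(-4r)\ge2.03\exp(-L).$$

The conclusion of Lemma 4.2 is thus false, so $rp\sqrt n\le16\chi\varepsilon$. Since $r\ge L/8$ and $n\ge m/(8r)$,

$$M\ge\frac{r\sqrt n}{320\chi\varepsilon}\ge\frac{\sqrt{mL}}{2560\chi\varepsilon}.\qquad\square$$

### 4.2 Deliberate Mistakes

Our learner makes mistakes on purpose, even on easy problems. Some such mistakes are unavoidable.

**Proposition 4.3.** *Let $\chi>0$ and let $P_1,P_2$ be realizable. Suppose two classifiers in $H$ with zero risk on $P_2$ disagree at some point $x$. On $(P_1,P_2)$, every equalizing learner that uses $M\ge1$ samples from group 2 satisfies*

$$\Pr\left[\min\{e_1,e_2\}\ge\frac1{240\chi M}\right]\ge0.9.$$

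For example, this applies when both groups are concentrated on the single example $(x_0,0)$. An ordinary learner is then perfect after one sample.

*Proof.* Let $p=1/(20M)$. For $y\in\{0,1\}$, let $P^y$ output $(x,y)$ with probability $p$ and otherwise draw from $P_2$. Both distributions are realizable. Couple the runs on $P_2$, $P^0$ and $P^1$ so that all three see the same data and coins with probability at least $1-pM=0.95$. With probability at least $0.92$, they then have a common output that succeeds in all three runs.

For one value of $y$, this output has loss at least $1/2$ on $(x,y)$, so its risk under $P^y$ is at least $e_2+p/4$. Success gives

$$e_2+p/4\le(1+\chi)e_1\le(1+\chi)^2e_2.$$

If $e_1\le e_2$, then $p/4\le\chi e_1$. Otherwise, use $p/4\le3\chi e_2$. In both cases, $\min\{e_1,e_2\}\ge p/(12\chi)$. □

### 4.3 Known Feature Distributions

Now suppose the learner is told each group's distribution on $X$. This idealizes a market in which unlabeled data is free.

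**Definition 4.4 (Star Number [9]).** *A finite set $S\subseteq X$ is a* star *with center $h_*\in H$ if, for every $x\in S$, some $h\in H$ disagrees with $h_*$ at $x$ and nowhere else in $S$. The* star number *$s$ is the supremum of the sizes of stars.*

Shattered sets are stars, so $s\ge d$. Intervals on the line have $d=2$ and $s=\infty$.

**Theorem 4.5 (Exact Equality).** *In the realizable case with known feature distributions,*

$$N(\varepsilon,\chi)=\Omega\left(\frac{\min\{s,1/\chi\}}\varepsilon\right)\qquad\text{and}\qquad N(\varepsilon,0)=\Theta\left(\frac s\varepsilon\right).$$

*In particular, exact equality is attainable if and only if $s<\infty$.*

*Proof.* For the upper bound, let $\Delta$ be the set of points on which two classifiers consistent with a group's sample disagree. Hanneke [8] shows that after $M$ realizable samples, with probability at least $1-\delta'$, this set has mass at most $K(s+\ln(1/\delta'))/M$. So $O(s/\varepsilon)$ samples make its mass at most $\varepsilon$ in both groups, with probability at least $0.99$.

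Toss a fair coin on $\Delta$, and elsewhere predict the label on which all consistent classifiers agree. The risk $\eta$ of this predictor is exactly half the mass of $\Delta$, which the learner knows. By (2), flipping with probability $(\varepsilon/2-\eta)/(1-2\eta)$ makes the risk exactly $\varepsilon/2$.

For the lower bound, take any integer $1\le m\le\min\{s-1,1/\chi\}$ and a star $\{x_0,\dots,x_m\}$ with center $h_*$. Let $h_i$ be a classifier that differs from $h_*$, within the star, only at $x_i$. Give each of $x_1,\dots,x_m$ mass $p=8\varepsilon/m$ in group 2, and give $x_0$ the rest. Choose $i\in\{1,\dots,m\}$ uniformly. Run the learner with targets $h_*$ and $h_i$, using the same features and coins. The outputs coincide except with probability at most $pM$.

Let $\ell_j=|f_2(x_j)-h_*(x_j)|$ in the run with target $h_*$. If this run succeeds, the average of $\ell_1,\dots,\ell_m$ is at most $1/8$, so at least half of them are at most $1/4$. Hence, with probability at least $0.495$, the run succeeds and $\ell_i\le1/4$.

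On that event, changing the target to $h_i$ raises the risk of the same output by

$$p(1-2\ell_i)\ge4\varepsilon/m>2\chi\varepsilon.$$

By (1), this output cannot also succeed for $h_i$. Therefore $0.495-pM\le0.01$, which gives $M\ge m/(17\varepsilon)$. □

## 5 NOISY LABELS

We now turn to the other learning rates considered in [6].

**Definition 5.1 (Noise Condition).** *Let $\mathcal P_2$ be the family of all distributions with $\inf_{h\in H}R(h)\le1/4$. For $1\le q<2$, let $\mathcal P_q\subseteq\mathcal P_2$ consist of those with a risk minimizer $h_*\in H$ such that*

$$\Pr[h(x)\ne h_*(x)]\le2\,e(h)^{2-q}\qquad\text{for all }h\in H.$$

This is the usual Bernstein condition. Some bound on the optimal risk is needed. If one group's labels are fair coins, every predictor has zero excess error on it, and equality would force zero excess error on the other group.

**Theorem 5.2 (Noisy Sample Complexity).** *Let $\chi>0$, $q\in[1,2]$ and $\mathcal P=\mathcal P_q$.*

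1. *Let $D=d$ if $q=2$. If $q<2$, assume that $H$ is finite and let $D=\log_2|H|$. Then*
$$N(\varepsilon,\chi)=O\left(\frac D{(\chi\varepsilon)^q}+\frac1{\chi^2}\right).$$
2. *For every $d\ge20$, the parity class defined below has VC dimension $d$ and size $2^d$, and satisfies*
$$N(\varepsilon,\chi)\ge\frac{d\ln2}{(25\chi\varepsilon)^q}.$$
3. *If $q=2$, $d\ge K$ and $\chi\varepsilon\le1/(K\log d)$, then every class of VC dimension $d$ satisfies*
$$N(\varepsilon,\chi)=\Omega\left(\frac d{(\chi\varepsilon)^2\log d}\right).$$

*Both lower bounds hold even with known feature distributions.*

Parts 1 and 2 match for parities whenever $\varepsilon\le\chi$. The case $q=1$ contrasts sharply with Theorem 4.1. Ordinary learning still takes $O(d/\varepsilon)$ samples, and our construction corrupts less than a $4\chi\varepsilon$ fraction of the labels. Yet the coefficient of $1/(\chi\varepsilon)$ rises from $\sqrt d$ to $d$.

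We prove the first two parts here and the third in Appendix A.

*Proof of Part 1.* With $O(D/t^q)$ samples, empirical risk minimization returns $h\in H$ with $e(h)\le t$, with probability at least $0.998$. For $q=2$, this is the standard agnostic bound [15]. For $q<2$, the loss difference between any $h$ and $h_*$ has mean $e(h)$ and variance at most $2e(h)^{2-q}$. By Bernstein's inequality, an $h$ with $e(h)>t$ matches or beats $h_*$ on $M$ samples with probability $\exp(-\Omega(Mt^q))$, and a union bound applies.

Take $t=\chi\varepsilon/12$. Then $v=1-2R(h)\ge0.49$. With $O(\chi^{-2})$ fresh samples, obtain $\hat v$ such that $|\hat v-v|\le\chi/15$ with probability at least $0.998$. Then $\hat v\ge0.4$, so $|v/\hat v-1|\le\chi/6$.

Flip the output of $h$ with probability $\varepsilon/(2\hat v)$. By (2), the excess error becomes $e(h)+(\varepsilon/2)(v/\hat v)$, which is within $\chi\varepsilon/6$ of $\varepsilon/2$. Doing this for both groups gives (3) with probability at least $0.992$. □

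*Proof of Part 2.* Let $X=\mathbb F_2^d\cup\{\star\}$. The *parity class* consists of the classifiers $h_a$, for $a\in\mathbb F_2^d$, with $h_a(x)=\langle a,x\rangle$ on $\mathbb F_2^d$ and $h_a(\star)=0$. It has $2^d$ members and shatters the standard basis. Set

$$u=25\chi\varepsilon,\qquad p=\tfrac12u^{2-q},\qquad b_1=u^{q-1},\qquad b_0=b_1/2.$$

The distribution $P_{a,b}$ outputs $(\star,0)$ with probability $1-p$. Otherwise, it draws $x$ uniformly from $\mathbb F_2^d$ and gives it the label $h_a(x)$ with probability $(1+b)/2$.

For a predictor $f$, let $F(a)=\mathbb E_x[(1-2f(x))(-1)^{\langle a,x\rangle}]$, with $x$ uniform on $\mathbb F_2^d$. Under $P_{a,b}$, the optimal risk is $p(1-b)/2\le1/4$, and

$$e(f)=(1-p)f(\star)+\frac{pb}2\,(1-F(a)). \tag{6}$$

Let $b\in\{b_0,b_1\}$. Every other parity disagrees with $h_a$ on mass $u^{2-q}/4$ and has excess error $pb/2\ge u/8$. Since $u^{2-q}/4\le2(u/8)^{2-q}$, we have $P_{a,b}\in\mathcal P_q$.

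Give group 2 the distribution $P_{a,b}$ with $a$ uniform, and suppose $M\le d\ln2/u^q$. We show that the learner can identify neither $b$ nor $a$, although success requires identifying one of them.

Let $Q$ be the distribution obtained by setting $b=0$, and let $\Lambda_a$ be the likelihood ratio of $P_{a,b}^M$ to $Q^M$. Orthogonality of parities gives $\mathbb E_Q[\Lambda_a\Lambda_{a'}]=1$ for $a\ne a'$, while

$$\mathbb E_Q[\Lambda_a^2]=(1+pb^2)^M\le\exp(Mu^q/2)\le2^{d/2}.$$

This has two consequences. First, the mixture over $a$ has chi-squared divergence at most $2^{-d/2}$ from $Q^M$. The laws of the sample under $b_0$ and $b_1$ are therefore within total variation distance $2^{-d/4}$ of each other.

Second, Parseval's identity shows that any output $f_2$ has $|F(a)|>1/10$ for at most 100 values of $a$. Under $Q$, the output is independent of $a$. By Cauchy–Schwarz,

$$\Pr\big[|F(a)|>\tfrac1{10}\big]=\mathbb E_a\mathbb E_Q\big[\Lambda_a\mathbf 1\{|F(a)|>\tfrac1{10}\}\big]\le\sqrt{2^{d/2}\cdot100\cdot2^{-d}}=10\cdot2^{-d/4}.$$

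Now consider $T=e_1-(1-p)f_2(\star)$, which is a function of the learner's output. Suppose the learner succeeds and $|F(a)|\le1/10$. By (1) and (6),

$$T\ge0.9\,\frac u4-\chi\varepsilon>4.5\chi\varepsilon\quad\text{if }b=b_1,$$

$$T\le1.1\,\frac u8+\chi\varepsilon<4.5\chi\varepsilon\quad\text{if }b=b_0.$$

The probabilities of $\{T>4.5\chi\varepsilon\}$ in the two cases thus differ by at least $0.98-20\cdot2^{-d/4}$. They also differ by at most $2^{-d/4}$. This is a contradiction for $d\ge20$. □

## 6 REGULATION

We now let the monopolist of Section 3.2 respond to a rule on true errors.

**Definition 6.1 (Compliant Plan).** *A* plan *consists of sample sizes $M_A,M_B$, a learner, and guarantees $\varepsilon_A,\varepsilon_B$ within a factor $1+\chi$ of each other. It is* compliant *if, for all distributions in $\mathcal P$, with probability at least $0.99$, we have $e_g\le\varepsilon_g$ and $e_g\le(1+\chi)e_{g'}$ for all $g,g'$. It is* near-optimal *if it is compliant and its loss is at most twice the infimum over compliant plans.*

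The restriction on the guarantees costs the firm nothing. When true errors are within a factor $1+\chi$, a larger guarantee can always be lowered to $1+\chi$ times the smaller one. We use near-optimal plans so that we need not assume the infimum is attained.

**Theorem 6.2 (Price of True Fairness).** *Consider any row of the following table, with $\chi>0$ except in the second row.*

| Setting | Rate | Overhead $\kappa$ |
|---|---|---|
| Realizable, any class | $q=1$ | $1+1/(\chi\sqrt d)$ |
| Realizable, known feature distributions, $s<\infty$, $\chi=0$ | $q=1$ | $s/d$ |
| $\mathcal P_q$, parities, $d\ge20$ | $q\in[1,2]$ | $\chi^{-q}$ |

*If $w_A+w_B$ is sufficiently large given the class, $\chi$ and the data prices, then every near-optimal plan satisfies, for both groups $g$,*

$$\frac{\varepsilon_g}{\varepsilon_g^M}=\Theta\left(\left(\kappa\cdot\frac{c_A+c_B}{c_g}\cdot\frac{w_g}{w_A+w_B}\right)^{\frac1{q+1}}\right).$$

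*For $\mathcal P_2$, $\chi>0$ and any class with $d\ge K$, the same holds with $q=2$ and $\kappa=\chi^{-2}$, except that the lower bound loses a factor $\sqrt{\log d}$.*

*Proof.* Write $w=w_A+w_B$, $c=c_A+c_B$ and

$$\varepsilon_*=(\kappa dc/w)^{1/(q+1)}.$$

By Theorems 4.1, 4.5 and 5.2, for all sufficiently small $\varepsilon$, an equalizing learner exists with at most $K\kappa d/\varepsilon^q$ samples per group. Every equalizing learner needs at least $K'\kappa d/\varepsilon^q$ samples from each group.

For large $w$, the value $\varepsilon_*$ is in this range. Offering it to both groups gives a compliant plan with loss at most $(1+K)w\varepsilon_*$.

Now take a near-optimal plan, and let $\varepsilon$ be its larger guarantee. Both guarantees lie in $[\varepsilon/2,\varepsilon]$, so $w\varepsilon/2\le2(1+K)w\varepsilon_*$. Hence $\varepsilon=O(\varepsilon_*)$, and $\varepsilon$ is also in the range above. The plan's learner is $(\varepsilon,\chi,0.01)$-equalizing, so its spending on data gives

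$$\frac{cK'\kappa d}{\varepsilon^q}\le2(1+K)w\varepsilon_*.$$

Equivalently, $(\varepsilon_*/\varepsilon)^q\le2(1+K)/K'$. Both guarantees are therefore $\Theta(\varepsilon_*)$, and dividing by (4) gives the result. For a general class under $\mathcal P_2$, replace $K'$ by $K'/\log d$. □

**Corollary 6.3 (Who Pays).** *In the three tabulated settings of Theorem 6.2, suppose $c_A=c_B$ and let $\omega=w_A/w_B\ge1$. In a sufficiently large market, every near-optimal plan has*

$$\frac{\varepsilon_A}{\varepsilon_A^M}=\Theta\left(\kappa^{\frac1{q+1}}\right),\qquad\frac{\varepsilon_B}{\varepsilon_B^M}=\Theta\left((\kappa/\omega)^{\frac1{q+1}}\right).$$

*Hence, for an absolute constant $K$, the minority's guarantee improves if $\kappa\le\omega/K$, and both groups' guarantees worsen if $\kappa\ge K\omega$.*

*Proof.* Substitute $w_A/w\in[1/2,1]$ and $w_B/w\in[1/(2\omega),1/\omega]$ into Theorem 6.2. □

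When only guarantees are regulated, these two ratios are at most $2^{1/(q+1)}$ and $1$, respectively [6]. For true errors in the realizable case, a constant bound on the first ratio survives exactly when $\chi=\Omega(1/\sqrt d)$. Both groups lose once $\chi$ falls below a constant multiple of $1/(\omega\sqrt d)$. For noisy parities, a constant bound requires $\chi=\Omega(1)$, and both groups lose below a constant multiple of $\omega^{-1/q}$. These effects persist as the market grows, and they occur even when the groups have the same size and costs.

## 7 DISCUSSION

Equalizing guarantees requires a firm to reallocate its data budget. Equalizing true errors also requires it to control how well it has learned, and this can be much more expensive. Our bounds identify the scale of $\chi$ at which that expense outweighs the benefit to the minority. The absolute error bounds proposed in [6] have no such overhead, because a bound on the guarantee already bounds the true error with high probability. This is a statistical reason to prefer them.

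Our results have several limitations. The upper bounds use randomized predictors, and sample sizes are fixed in advance. The noisy lower bounds concern excess error, as in [6], and do not apply to equality of total risk; in the realizable case the two notions coincide. We leave a factor $\log d$ between the bounds for general agnostic classes. For $\mathcal P_q$ with $q<2$, we prove tightness only for parities. Finally, we have treated only a monopolist, and the effect of this rule on competing firms remains open.

## A OMITTED PROOF FROM SECTION 5

We use the following consequence of Lemma 1 of Cai and Low [1] and Bernstein's theorem on polynomial approximation of $|\theta|$. There is an absolute constant $c_0>0$ such that, for every positive even integer $J$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $J$ moments and

$$\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c_0/J.$$

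*Proof of Theorem 5.2, Part 3.* Let $m=d-1$, and fix a shattered set $\{x_0,\dots,x_m\}$. Let $J$ be the least even integer with $2^J\ge m$, and set $b=40J\chi\varepsilon/c_0$. The hypothesis on $\chi\varepsilon$ ensures that $b\le1$.

For $\theta\in[-1,1]^m$, let $P_\theta$ put mass $1/2$ on $(x_0,0)$ and mass $1/(2m)$ on each other $x_i$, where the label is 1 with probability $(1+b\theta_i)/2$. Because the set is shattered, the optimal risk is

$$\mathrm{opt}(\theta)=\frac14-\frac b{4m}\sum_{i=1}^m|\theta_i|.$$

In particular, $P_\theta\in\mathcal P_2$.

Draw the coordinates of $\theta$ independently, either all from $\nu_0$ or all from $\nu_1$. The two means of $\mathrm{opt}(\theta)$ differ by at least $bc_0/(4J)=10\chi\varepsilon$. Under either prior, its variance is at most $b^2/(64m)$. By Chebyshev's inequality, it lies within $2\chi\varepsilon$ of its mean except with probability $O(J^2/m)$, which is at most $0.01$ for large $d$.

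*An equalizing learner distinguishes the priors.* Run the learner with $M$ samples from $P_\theta$ for group 2. Estimate $R(f_2)$ by its empirical value $\hat R$ on $n=\lceil25/(\chi\varepsilon)^2\rceil$ further samples. By Chebyshev's inequality, $|\hat R-R(f_2)|\le\chi\varepsilon$ with probability at least $0.99$.

We have $\mathrm{opt}(\theta)=R(f_2)-e_2$. By (1), the statistic $\hat R-e_1$ is therefore within $4\chi\varepsilon$ of the prior mean of $\mathrm{opt}(\theta)$ with probability at least $0.97$. Hence the two laws of the $M'=M+n$ samples have total variation distance at least $0.94$.

*Distinguishing the priors takes many samples.* Suppose $M'\le mJ/(6b^2)$. The features have the same law under both priors. Condition on them, and let $N_i$ be the number of occurrences of $x_i$. The label vectors at distinct points are then independent.

Write the labels at $x_i$ as signs $\sigma_1,\dots,\sigma_{N_i}$. Under prior $\nu$, their density relative to uniform signs is

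$$\int\prod_{l=1}^{N_i}(1+b\theta\sigma_l)\,d\nu(\theta)=\sum_{S\subseteq[N_i]}b^{|S|}\left(\int\theta^{|S|}\,d\nu\right)\prod_{l\in S}\sigma_l.$$

The coefficients for the two priors agree when $|S|\le J$, and otherwise differ by at most $2b^{|S|}$. By Parseval's identity and Cauchy–Schwarz, the total variation distance at $x_i$ is at most

$$\left(\sum_{j>J}\binom{N_i}jb^{2j}\right)^{1/2}.$$

For $j>J$,

$$\mathbb E\binom{N_i}jb^{2j}=\binom{M'}j\left(\frac{b^2}{2m}\right)^j\le\left(\frac{3M'b^2}{2mj}\right)^j\le4^{-j}.$$

Summing over $i$ and applying Jensen's inequality bounds the distance between the two sample laws by $m2^{-J}/\sqrt3\le1/\sqrt3$. This contradicts the lower bound of $0.94$.

It follows that

$$M+n>\frac{mJ}{6b^2}=\frac{c_0^2\,m}{9600\,J\,(\chi\varepsilon)^2}.$$

For large $d$, the number $n$ is at most half of the right side. Since $J=O(\log d)$, the claim follows. □
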